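# Asymptotic normality in inverse regression: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short, self-contained proof of the central limit theorem on which Bissantz and Holzmann base their confidence intervals in inverse regression. As in their statement, the errors are i.i.d. with mean zero and finite positive variance, and the largest weight of the estimator is negligible relative to the Euclidean norm of the weights. We use Stein's equation together with a cut-off that makes its solution compactly supported, so that the solution need not be estimated. Further, we simplify the verification of the weight condition. For the backward heat equation observed at $n$ equidistant midpoints, we obtain asymptotic normality of the centered and standardized spectral cut-off estimator at interior points for all truncation levels $1\leqslant M<n$. The original argument covers $M$ up to a multiple of $\log n$.

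## 1. Introduction

Many estimators for statistical inverse problems, among them the spectral cut-off estimator [14], depend linearly on the data. Their stochastic error is therefore a weighted sum of the observational errors, and pointwise confidence intervals rest on a normal approximation to this sum. Such intervals were constructed by Bissantz and Holzmann [5] for the backward heat equation and for periodic deconvolution, and by Bissantz and Birke [4] for convolution operators on $\mathbb R^d$.

The argument in [5] has two parts. The first is theorem 1 of that paper, quoted there from [9], which gives asymptotic normality when no single weight is dominant. The second is the verification of this condition for the heat equation. It proceeds through separate estimates of the variance and of the weights, using a case distinction for the values $\sin^2(j\pi x)$ and an integral asymptotic from [17].

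Our aim is to simplify both parts. We prove the theorem under its original assumptions, starting from the definition of weak convergence and using only elementary calculus and dominated convergence. The method is Stein's [16], but a cut-off removes its technical component, namely the bounds on the solution of Stein's equation. We then verify the weight condition without determining the size of either the weights or the variance.

In section 2 we describe the model and review the existing proofs. Section 3 contains the proof of the theorem, followed by its application to the heat equation, including the bias, and to deconvolution. We close with a discussion in section 4.

## 2. Inverse regression and weighted sums

### 2.1. Model, estimator and example

We observe

$$Y_k=(K\theta)(z_k)+\epsilon_k,\qquad k=1,\ldots,n, \tag{1}$$

at non-random points $z_k$, which may depend on $n$. The errors $\epsilon_1,\epsilon_2,\ldots$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. The operator $K$ is compact and injective, with singular system $K\phi_j=\lambda_j\psi_j$, $\lambda_j>0$. Except in section 3.4, the functions $\phi_j$ and $\psi_j$ are real-valued. For a truncation level $M=M(n)$, the spectral cut-off estimator is

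$$\hat\theta_n(x;M)=\sum_{k=1}^n w_{k,n}(x)Y_k,\qquad w_{k,n}(x)=\frac1n\sum_{j=1}^M c_j\psi_j(z_k),\qquad c_j=\frac{\phi_j(x)}{\lambda_j}. \tag{2}$$

Provided that the weights do not all vanish, we put

$$S_n=\Big(\sum_{k=1}^n w_{k,n}^2(x)\Big)^{1/2},\qquad \rho_n=\frac{\max_{k}|w_{k,n}(x)|}{S_n}.$$

The estimator has standard deviation $\sigma S_n$.

**Example 1** (The heat equation). Let $\theta\in L^2[0,1]$ be the initial value of a solution of $\partial_tu=\partial_x^2u$ with $u(0,t)=u(1,t)=0$, and let $K\theta=u(\cdot,T_0)$ for a fixed $T_0>0$. With $\tau=\pi^2T_0$, the singular system is

$$\phi_j(x)=\psi_j(x)=\sqrt2\sin(j\pi x),\qquad \lambda_j=\mathrm e^{-\tau j^2},\qquad j\geqslant1.$$

As in [5], we take $z_k=(k-1/2)/n$ and $x\in(0,1)$ throughout this example.

### 2.2. Normal approximation of weighted sums

The theorem in [5] states that $\rho_n\to0$ implies asymptotic normality. This classical result is often named after Hájek and Šidák [11], and is a special case of Lindeberg's theorem [13]. Since an appeal to Lindeberg's theorem only moves the difficulty, we compare complete proofs.

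The Fourier proof is a brief computation followed by Lévy's continuity theorem, which does most of the work. Even the short proof of that theorem in [8] needs a Fourier formula for densities smoothed with a Gaussian, Scheffé's theorem and an interchange of weak limits.

Lindeberg's replacement method, of which Chin [6] gives a concise version, first reduces the problem to test functions with three bounded derivatives. It then introduces a second, Gaussian sample, uses the stability of the normal law under convolution, and exchanges the summands one at a time with a second-order expansion for each sample. A more recent proof [7] avoids expansions, but needs properties of the Wasserstein metric, a subsequence argument and a characterization of the normal law.

Closest to our argument are the proofs by Stein's method [1, 3, 10, 16]. For a test function $h$ and a standard normal variable $Z$, they solve

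$$f'(u)-uf(u)=h(u)-Eh(Z) \tag{3}$$

and show that the left-hand side has small expectation at the standardized sum. This requires bounds on $f$ and its derivatives on the whole line, which are derived from Gaussian tail estimates; see lemma 2.5 in [15] or section 9 in [18]. We keep Stein's differential operator and his expansion with one summand left out, in the form used in [1, 3], but change the right-hand side of (3).

## 3. Asymptotic normality and confidence intervals

### 3.1. The central limit theorem

The following is theorem 1 of [5]. The proof applies to arbitrary non-random real weights, so both $x$ and $M$ may vary with $n$.

**Theorem 1.** *In model (1), assume that $S_n>0$ and $\rho_n\to0$. Then*

$$W_n=\frac{\hat\theta_n(x;M)-E\hat\theta_n(x;M)}{\sigma S_n}\to N(0,1)\qquad\text{in distribution.}$$

**Proof.** By rescaling we may take $\sigma=1$. Put $v_k=w_{k,n}(x)/S_n$ and $X_k=v_k\epsilon_k$, so that

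$$W_n=\sum_{k=1}^nX_k,\qquad EW_n^2=\sum_{k=1}^nv_k^2=1,\qquad |v_k|\leqslant\rho_n.$$

We must show that $Eh(W_n)\to Eh(Z)$ for every bounded continuous $h$, and may assume that $0\leqslant h\leqslant1$.

Fix $R>0$ and a continuous function $\chi:\mathbb R\to[0,1]$ of compact support which equals one on $[-R,R]$. Define

$$m=\frac{E[\chi(Z)h(Z)]}{E\chi(Z)}\in[0,1],\qquad g=(h-m)\chi,\qquad f(u)=\mathrm e^{u^2/2}\int_{-\infty}^ug(t)\,\mathrm e^{-t^2/2}\,\mathrm dt.$$

Then $Eg(Z)=0$ and $|h(u)-m-g(u)|\leqslant1-\chi(u)\leqslant u^2/R^2$. Since $EW_n^2=EZ^2=1$, it follows that

$$|Eh(W_n)-Eh(Z)|\leqslant|Eg(W_n)|+2/R^2. \tag{4}$$

The function $f$ is continuously differentiable, with $f'(u)-uf(u)=g(u)$. It vanishes to the left of the support of $g$ and, because $Eg(Z)=0$, also to the right. Thus $f'$ is continuous with compact support, and its modulus of continuity $\omega(r)=\sup_{|u-t|\leqslant r}|f'(u)-f'(t)|$ is bounded and tends to zero as $r\to0$.

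The variable $V_k=W_n-X_k$ is independent of $X_k$, so $E[X_kf(V_k)]=0$ and $E[X_k^2f'(V_k)]=v_k^2Ef'(V_k)$. Hence

$$\begin{aligned}
Eg(W_n)&=\sum_{k=1}^nE\big[v_k^2f'(W_n)-X_kf(W_n)\big]\\
&=\sum_{k=1}^nE\big[v_k^2\{f'(W_n)-f'(V_k)\}-X_k\{f(W_n)-f(V_k)-X_kf'(V_k)\}\big].
\end{aligned}$$

The first expression in braces is at most $\omega(|X_k|)$ in absolute value. By the mean value theorem, the second is at most $|X_k|\,\omega(|X_k|)$. Using $X_k^2=v_k^2\epsilon_k^2$, $|X_k|\leqslant\rho_n|\epsilon_k|$ and $\sum_kv_k^2=1$, we obtain

$$|Eg(W_n)|\leqslant E\big[(1+\epsilon_1^2)\,\omega(\rho_n|\epsilon_1|)\big].$$

As $\omega$ does not depend on $n$, this tends to zero by dominated convergence. Now let $n\to\infty$ and then $R\to\infty$ in (4). $\square$

Suppose that $\hat\sigma\to\sigma$ in probability, and let $q_p$ be the $p$-quantile of $N(0,1)$. Under the assumptions of theorem 1, Slutsky's lemma shows that

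$$\big[\hat\theta_n(x;M)-q_{1-\gamma/2}\,\hat\sigma S_n,\ \hat\theta_n(x;M)+q_{1-\gamma/2}\,\hat\sigma S_n\big] \tag{5}$$

covers $E\hat\theta_n(x;M)$ with probability tending to $1-\gamma$, for $0<\gamma<1$.

### 3.2. Variance and weights

To check that $\rho_n\to0$ we use the design condition of [5], but only for the indices which enter the estimator.

**Assumption 1** (Orthogonal design). For $1\leqslant i,j\leqslant M$,

$$\frac1n\sum_{k=1}^n\psi_i(z_k)\psi_j(z_k)=\delta_{i,j}. \tag{6}$$

Let $c=(c_1,\ldots,c_M)\neq0$ be the vector of coefficients in (2), and suppose that $|\psi_j|\leqslant B$ for all $j$. Then $|w_{k,n}(x)|\leqslant B\|c\|_1/n$, and assumption 1 gives $S_n^2=\|c\|_2^2/n$. By the Cauchy–Schwarz inequality,

$$\rho_n\leqslant\frac{B}{\sqrt n}\,\frac{\|c\|_1}{\|c\|_2}\leqslant B\sqrt{\frac Mn}. \tag{7}$$

In this setting theorem 1 therefore applies whenever $M=o(n)$, whatever the singular values are. Inequality (7) is a form of the leverage bound from least-squares theory; see Huber [12] and, for series estimators, Belloni *et al* [2].

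**Example 1** (continued). For integers $0<l<2n$,

$$\sum_{k=1}^n\cos(l\pi z_k)=\frac{\sin(l\pi)}{2\sin(l\pi/(2n))}=0.$$

Since $\phi_i(z)\phi_j(z)=\cos((i-j)\pi z)-\cos((i+j)\pi z)$, relation (6) holds for all $i,j<n$. (For $i=j=n$ its left-hand side equals two, so we take $M<n$.) Moreover, $c_1\neq0$ for $x\in(0,1)$. Thus (7) gives $\rho_n\leqslant(2M/n)^{1/2}$. This already proves the asymptotic normality result in section 4.2 of [5], where $M\to\infty$ and $M\leqslant(\log n)/(8\pi^2T_0)$ are assumed.

One further step removes the condition $M=o(n)$. The identity $\phi_j(x)=2\cos(\pi x)\phi_{j+1}(x)-\phi_{j+2}(x)$ yields, for $1\leqslant j\leqslant M-2$,

$$|c_j|\leqslant2\mathrm e^{-(2j+1)\tau}|c_{j+1}|+\mathrm e^{-(4j+4)\tau}|c_{j+2}|\leqslant3\mathrm e^{-2j\tau}\|c\|_2.$$

There are at most two other coefficients, each bounded by $\|c\|_2$. As $\sum_{j\geqslant1}\mathrm e^{-2j\tau}\leqslant1/(2\tau)$, we get $\|c\|_1\leqslant(2+3/(2\tau))\|c\|_2$. The first inequality in (7), with $B=\sqrt2$, now gives

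$$\rho_n\leqslant\frac{3+1/T_0}{\sqrt n}\qquad\text{for all }x\in(0,1)\text{ and }1\leqslant M<n. \tag{8}$$

Consequently, $W_n\to N(0,1)$ for every sequence of points $x_n\in(0,1)$ and of truncation levels $1\leqslant M(n)<n$. The order in (8) is optimal, since $\rho_n\geqslant n^{-1/2}$ for any weights.

### 3.3. Estimation of the bias

If the bias is $o(S_n)$, then (5) also has asymptotic coverage $1-\gamma$ for $\theta(x)$ itself. We check this for the heat equation.

**Example 1** (continued). Fix $x\in(0,1)$ and let $2\leqslant M<n$. Assume that the coefficients $a_j=\langle\theta,\phi_j\rangle$ satisfy $|a_j|\leqslant Cj^{-1-\alpha}$ for some $\alpha>0$, and identify $\theta$ with the sum of its uniformly convergent sine series. Put $r_n=\sum_{l\geqslant n}\lambda_la_l\phi_l$. Because (6) holds for all indices below $n$,

$$E\hat\theta_n(x;M)-\theta(x)=\sum_{k=1}^nw_{k,n}(x)\,r_n(z_k)-\sum_{j>M}a_j\phi_j(x).$$

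By the Cauchy–Schwarz inequality, the first sum is bounded in absolute value by

$$S_n\sqrt n\,\sup_z|r_n(z)|\leqslant S_nC\sqrt{2n}\sum_{l\geqslant n}\mathrm e^{-\tau l^2}=o(S_n).$$

The second sum is bounded by $\sqrt2\,CM^{-\alpha}/\alpha$. To compare this with $S_n$, we expand $\sin(M\pi x-(M-1)\pi x)$ and find

$$\sqrt2\sin(\pi x)\leqslant|\phi_M(x)|+|\phi_{M-1}(x)|\leqslant\lambda_{M-1}(|c_M|+|c_{M-1}|)\leqslant\lambda_{M-1}\sqrt{2n}\,S_n. \tag{9}$$

Hence the bias is $o(S_n)$ as soon as

$$n^{-1/2}M^\alpha\,\mathrm e^{\tau(M-1)^2}\to\infty.$$

This holds for $M-1=\lceil((\log n)/(2\tau))^{1/2}\rceil$, which is the choice in section 4.3 of [5] rounded up to an integer. We thus recover the coverage statement made there, with $\alpha>0$ in place of $\alpha>1/2$. For this choice, however, (9) gives $S_n\geqslant\sin(\pi x)$, so the interval has the correct asymptotic coverage but does not shrink to a point.

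### 3.4. Deconvolution

Let $K$ be periodic convolution on $[0,1]$ with a real square-integrable function whose Fourier coefficients $\lambda_j$, $j\in\mathbb Z$, are all non-zero. The spectral cut-off estimator has the weights

$$w_{k,n}(x)=\frac1n\sum_{|j|\leqslant M}\lambda_j^{-1}\,\mathrm e^{2\pi\mathrm ij(x-z_k)},$$

which are real because $\lambda_{-j}=\overline{\lambda_j}$. For design points with spacing $1/n$ and $2M+1\leqslant n$, the vectors $n^{-1/2}(\mathrm e^{-2\pi\mathrm ijz_k})_{k\leqslant n}$, $|j|\leqslant M$, are orthonormal. The argument for (7) gives

$$S_n^2=\frac1n\sum_{|j|\leqslant M}|\lambda_j|^{-2},\qquad \rho_n\leqslant\sqrt{\frac{2M+1}{n}}.$$

Therefore $W_n\to N(0,1)$ whenever $M=o(n)$. This covers both polynomial and exponential decay of the $\lambda_j$, the two cases indicated in section 4.4 of [5].

## 4. Discussion

The simplification in theorem 1 comes from cutting off the test function and centering it before solving Stein's equation. The solution then has compact support, and the only regularity needed, boundedness and uniform continuity of $f'$, is automatic. The proof uses no Fourier transform, auxiliary Gaussian sample, coupling, subsequence or Gaussian tail estimate. The test function is never smoothed and no second derivative occurs.

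The ingredients are classical. Besides Stein's method, we use the fact that a compactly supported function with integral zero has a compactly supported primitive. This is the device behind the du Bois-Reymond lemma, and such test functions, centered with respect to Lebesgue measure, also appear in [10]. Our contribution is its use with the Gaussian weight and inequality (4) to dispense with the estimates for (3), together with the uniform bound (8) for the heat equation.

Our comparison concerns complete proofs of the qualitative limit theorem. If Lévy's continuity theorem is taken for granted, the remaining Fourier computation is at least as short as our argument. Also, the estimates that we avoid are what allows Stein's method to give Berry–Esseen bounds [1, 18]. No rate is asserted in theorem 1 of [5], and we do not claim one.
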